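# Strong Global Convergence of the Celis-Dennis-Tapia Trust Region Algorithm with a Cauchy Fraction Less Than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study El-Alem's version of the Celis-Dennis-Tapia algorithm, in which a parameter $\tau\in(0,1]$ fixes the required fraction of Cauchy decrease in the linearized constraints. We assume bounded problem data, Lipschitz gradients, bounded model Hessians and uniformly independent constraint gradients. For $\tau<1$ we prove that the whole sequence of first-order residuals tends to zero, although the penalty parameter may tend to infinity. For $\tau=1$ a quadratic example shows that even the previously stated subsequence theorem is false. If $\tau<1$, the reduced model Hessians are uniformly positive definite, and the problem is analytic near some limit point, then the iterates and multipliers converge to a single Kuhn-Tucker pair. The residual theorem extends to a class of methods that reset the radius after accepted steps. In that class, a condition satisfied by analytic constraints and bounded iterates can replace the rank assumption, and every regular limit point is then a Kuhn-Tucker point.

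**Key words.** Equality constraints, trust region, Celis-Dennis-Tapia algorithm, unbounded penalty parameter, convergence of iterates.

**Abbreviated title.** Strong convergence of the CDT algorithm.

**AMS subject classification.** 65K05, 90C30, 90C55

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ be continuously differentiable. Our subject is the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0. \tag{EQ}$$

Its Lagrangian and augmented Lagrangian are

$$l(x,\lambda)=f(x)+\lambda^Th(x),\qquad \Phi(x,\lambda;r)=l(x,\lambda)+r\|h(x)\|^2 .$$

Write $A(x)=\nabla h(x)\in\mathbb R^{n\times m}$, and let $P(x)$ be the orthogonal projector onto the null space of $A(x)^T$. The Kuhn-Tucker points of (EQ) are the zeros of the residual $\|h\|+\|P\nabla f\|$.

Given $(x_k,\lambda_k)$ and a symmetric matrix $B_k$, put $q_k(s)=\nabla_xl(x_k,\lambda_k)^Ts+\frac12s^TB_ks$. Successive quadratic programming (SQP) takes its step from

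$$\text{minimize } q_k(s)\quad\text{subject to } h_k+A_k^Ts=0. \tag{QP}$$

These constraints may have no solution in a trust region. Celis, Dennis, and Tapia (1985) therefore proposed

$$\text{minimize } q_k(s)\quad\text{subject to } \|h_k+A_k^Ts\|\le\theta_k,\quad \|s\|\le\Delta_k. \tag{CDT}$$

Let the Cauchy step $s_k^{cp}$ minimize $\|h_k+A_k^Ts\|$ in the trust region along $-A_kh_k$. El-Alem (1989, 1991) analyzed an algorithm based on (CDT) with merit function $\Phi$. We refer throughout to the 1989 report, where

$$\theta_k=(1-\tau)\|h_k\|+\tau\|h_k+A_k^Ts_k^{cp}\|,\qquad 0<\tau\le1, \tag{1.1}$$

and whose main theorem asserts

$$\liminf_{k\to\infty}\,\big[\|h_k\|+\|P_k\nabla f_k\|\big]=0. \tag{1.2}$$

Conclusions of this form recur in the work on trust-region methods with this merit function. They appear in Powell and Yuan (1991), in the general theory of Dennis, El-Alem, and Maciel (1997), and in the inexact methods of Heinkenschloss and Vicente (2001) and Heinkenschloss and Ridzal (2014). El-Alem (1999) removed the rank assumption, again with a conclusion about a subsequence. Such results leave room for nonstationary limit points. The obstacle is that the penalty parameter is shown to be bounded only while the residual stays above a positive tolerance.

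More is known for other methods. Thomas (1975) replaced the lower limit by a limit in the unconstrained case. Byrd, Gilbert, and Nocedal (2000) obtained a limit with a nonsmooth merit function, whose penalty parameter is eventually constant under regularity. Bolte and Pauwels (2016) proved convergence of the iterates for SQP methods whose models majorize an exact penalty function. There, too, the penalty parameter stabilizes.

Here we do without a bound on the penalty parameter, which can in fact diverge (Example 7.3). Under El-Alem's assumptions, and with no change to his algorithm, we prove that the lower limit in (1.2) is a limit whenever $\tau<1$. For $\tau=1$ we show that (1.2) itself can fail. For $\tau<1$, uniformly positive definite reduced model Hessians, and data analytic near a limit point, we prove that $(x_k,\lambda_k)$ converges. We also obtain the limit for composite-step methods of the Dennis-El-Alem-Maciel type, which reset the radius. To our knowledge these results are new.

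Several tools are borrowed. The passage from a bound on path length to a full limit is due to Thomas. Dividing the merit function by the penalty parameter is a device used by Byrd, Gilbert, and Nocedal. Bounds on the growth of $\Phi$ at penalty increases appear, for a line search method, in Gill, Murray, Saunders, and Wright (1986). Our use of the Łojasiewicz inequality follows the pattern of Absil, Mahony, and Andrews (2005).

Sections 2 and 3 describe the algorithms, Section 4 lists the assumptions, and Section 5 states the theorems. Sections 6 and 7 treat the model and the penalty parameter. Section 8 proves the theorems, and Section 9 discusses what remains open.

**Notation.** Norms are Euclidean, and a subscript $k$ on a function means evaluation at $x_k$. The trial step is $s_k$, whether or not it is accepted, and $S$ is the set of indices of accepted steps. We write

$$p_k=\|P_k\nabla f_k\|,\qquad a_k=\|A_kh_k\|,\qquad \sigma_k=\min_{\|w\|=1}\|A_kw\|.$$

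Where $A$ has full column rank, $\mu=-(A^TA)^{-1}A^T\nabla f$ is the least-squares multiplier, and $d_k=\|\lambda_k-\mu_k\|$. The letters $c$ and $C$ denote positive constants that do not depend on the iteration and may change from line to line.

## 2. Description of the Algorithm

The three schemes in this section are El-Alem's. A solution of a subproblem always means a global minimizer.

**SCHEME 2.1 The Trial Step**

Solve (QP). If this produces a solution of norm at most $\Delta_k$, call it $s_k$. Otherwise let $s_k$ solve (CDT), with $\theta_k$ given by (1.1). Set

$$\Delta\lambda_k=-(A_k^TA_k)^{-1}A_k^T\big[\nabla_xl(x_k,\lambda_k)+B_ks_k\big]. \tag{2.1}$$

For a QP step, (2.1) is the multiplier of (QP). If $h_k=0$ then $\theta_k=0$, so feasible points need no separate rule.

The trial step is judged by means of

$$V_k=\|h_k\|^2-\|h_k+A_k^Ts_k\|^2,\qquad u_k=q_k(s_k)+\Delta\lambda_k^T(h_k+A_k^Ts_k),$$

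$$Pred_k=r_kV_k-u_k,\qquad Ared_k=\Phi(x_k,\lambda_k;r_k)-\Phi(x_k+s_k,\lambda_k+\Delta\lambda_k;r_k),$$

and the ratio $R_k=Ared_k/Pred_k$.

**SCHEME 2.2 Acceptance and the Radius**

If $R_k<\eta_1$, keep $x_k$ and $\lambda_k$, and choose $\Delta_{k+1}\in[\alpha_1\|s_k\|,\alpha_2\|s_k\|]$.

Otherwise set $x_{k+1}=x_k+s_k$, $\lambda_{k+1}=\lambda_k+\Delta\lambda_k$, and

$$\Delta_{k+1}=\begin{cases}\min(\Delta_k,\alpha_3\|s_k\|)&\text{if }R_k<\eta_2,\\ \min\big(\Delta_*,\max(\Delta_k,\alpha_3\|s_k\|)\big)&\text{if }R_k\ge\eta_2.\end{cases}$$

**SCHEME 2.3 The Penalty Parameter**

If $r_{k-1}V_k\ge2u_k$, set $r_k=r_{k-1}$. Otherwise set $r_k=2u_k/V_k+\rho$.

Thus $r_k$ is nondecreasing, and

$$r_kV_k\ge 2u_k,\qquad Pred_k\ge\tfrac12r_kV_k. \tag{2.2}$$

## 3. The Algorithm

**Algorithm 3.1 (El-Alem)**

*Step 0.* Choose $x_0$, $\lambda_0$, $B_0$, $\rho>0$, $0<\alpha_1\le\alpha_2<1<\alpha_3$, $0<\eta_1<\eta_2<1$, $0<\tau\le1$ and $0<\Delta_0\le\Delta_*$. Put $r_{-1}=1$ and $k=0$.

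*Step 1.* Stop if $a_k=p_k=0$.

*Step 2.* Obtain $s_k$ and $\Delta\lambda_k$ from Scheme 2.1.

*Step 3.* Obtain $r_k$ from Scheme 2.3.

*Step 4.* Apply Scheme 2.2.

*Step 5.* Choose $B_{k+1}$, keeping $B_k$ if the step was rejected. Increase $k$ and return to Step 1.

When $A_k$ has full column rank, Step 1 stops exactly at Kuhn-Tucker points. A positive stopping tolerance would only truncate the sequence. From now on we consider runs that do not stop.

Much of the analysis applies to a wider family of methods. Put $\nu_k=V_k/a_k$ if $a_k>0$, and $\nu_k=0$ otherwise.

**Definition 3.2**

A method belongs to the class $\mathcal C$ if it follows Algorithm 3.1, except that its steps and radii may be chosen in any way that satisfies the following conditions for fixed $\kappa,K>0$.

- **(C1)** $\|s_k\|\le\Delta_k\le\Delta_*$ and $V_k\ge\kappa a_k\min(\Delta_k,a_k)$.
- **(C2)** $q_k(s_k)\le K\nu_k-\kappa p_k\min(\Delta_k,p_k)$.
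- **(C3)** $\|\lambda_k+\Delta\lambda_k\|\le K$ and $\Delta\lambda_k^T(h_k+A_k^Ts_k)\le Ka_k$.
- **(C4)** After a rejection, $\Delta_{k+1}$ is as in Scheme 2.2. After an acceptance, $\Delta_{k+1}\ge\|s_k\|$. If $R_k\ge\eta_2$, then $\Delta_{k+1}\ge\Delta_k$.

The method *resets the radius* if there is $\Delta_{\min}>0$ with $\Delta_{k+1}\ge\Delta_{\min}$ for all $k\in S$.

These methods are well defined. If $a_k>0$, then $V_k>0$. If $a_k=0$, then $V_k=0$ and $u_k<0$, so the penalty parameter is not changed. In both cases $s_k\ne0$ and $Pred_k>0$. Also $\Delta_{k+1}\ge\alpha_1\|s_k\|$ for every $k$. Since a finite $S$ would force $\Delta_k\to0$, we have

$$\inf_k\Delta_k>0\quad\Longrightarrow\quad\sum_{k\in S}\Delta_k=\infty. \tag{3.1}$$

We single out two methods that reset the radius. The first is of the type studied by Dennis, El-Alem, and Maciel (1997), from whom we take the reset.

**Algorithm 3.3 (composite steps)**

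Take $s_k=s_k^n+s_k^t$ with $\|s_k\|\le\Delta_k\le\Delta_*$, $A_k^Ts_k^t=0$ and $\|s_k^n\|\le C\min(\Delta_k,\|h_k\|)$. Require $s_k^n$ to give a fixed fraction of the Cauchy decrease in $\|h_k+A_k^Ts\|^2$, and require

$$q_k(s_k^n)-q_k(s_k)\ge c\,\tilde p_k\min(\Delta_k,\tilde p_k),\qquad \tilde p_k=\|P_k(\nabla f_k+B_ks_k^n)\|.$$

The trial multipliers may be any bounded sequence. The radius obeys (C4) and is reset.

**Algorithm 3.4 (safeguarded CDT steps)**

Fix $\bar\sigma>0$ and $0<\Delta_{\min}\le\Delta_*$, and change Algorithm 3.1 in two places. If $\sigma_k<\bar\sigma$, take the CDT step and $\Delta\lambda_k=0$. After each acceptance, replace $\Delta_{k+1}$ by $\max(\Delta_{k+1},\Delta_{\min})$.

## 4. The Standard Assumptions

- **(A1)** A convex set $\Omega$ contains all $x_k$ and $x_k+s_k$. On $\Omega$, the functions $f,h,\nabla f,A$ are bounded, and $\nabla f$ and $A$ are Lipschitz continuous.
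- **(A2)** $\|B_k\|\le b$ for some $b>0$ and all $k$.
- **(A3)** $\sigma_k\ge\sigma_*>0$ for all $k$.

All three follow from El-Alem's assumptions. Under (A1), $Ah$ and the least singular value $\sigma$ are Lipschitz on $\Omega$. For each $\epsilon>0$, so are $\mu$ and $P\nabla f$ on $\{x\in\Omega:\sigma(x)\ge\epsilon\}$, by the identity $M^{-1}-N^{-1}=M^{-1}(N-M)N^{-1}$.

In one theorem we replace (A3) by a weaker condition.

- **(A3′)** There are $\bar v>0$ and a nondecreasing $\psi:(0,\bar v]\to(0,\infty)$ with $\int_0^{\bar v}dv/\psi(v)<\infty$ such that $a_k\ge\psi(\|h_k\|^2)$ whenever $0<\|h_k\|^2\le\bar v$.

Assumption (A3) gives (A3′) with $\psi(v)=\sigma_*\sqrt v$.

We shall use the inequality of Łojasiewicz (1963): if $F$ is real analytic near $z_*$, there are $\vartheta\in[\frac12,1)$ and $C$ such that

$$|F(z)-F(z_*)|^{\vartheta}\le C\|\nabla F(z)\|\quad\text{for all } z \text{ near } z_*. \tag{4.1}$$

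In particular, (A3′) holds whenever $h$ is analytic and $\{x_k\}$ is bounded, whatever the rank of $A$. To see this, take $F=\|h\|^2$ and cover the zeros of $h$ in a closed ball containing the iterates by finitely many neighborhoods on which (4.1) holds. On the rest of the ball $F$ is bounded away from zero. Hence $\psi(v)=cv^{\vartheta}$ works for small $\bar v$.

## 5. The Global Convergence Theory

We state the results here and prove them in Section 8.

**Theorem 5.1**

*Let Algorithm 3.1 be run under (A1)–(A3). Suppose that either*

*(a) $\tau<1$, or*

*(b) $\tau=1$, the functions $f$ and $h$ have uniformly continuous second derivatives on $\Omega$, and $B_k-\nabla_x^2l(x_k,\lambda_k)\to0$.*

*Then*

$$\lim_{k\to\infty}\big[\|h_k\|+\|P_k\nabla f_k\|\big]=0. \tag{5.1}$$

Under these hypotheses every limit point is a Kuhn-Tucker point. For $\tau=1$ some additional hypothesis is necessary, even for (1.2).

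**Theorem 5.2**

*Let $\tau=1$ and $\alpha_1=\alpha_2=\frac12$, and let $\eta_1,\eta_2,\alpha_3,\rho,\Delta_0,\Delta_*$ have any admissible values. There are a quadratic $f$ on $\mathbb R^2$, a linear constraint, a constant matrix $B_k$ and a starting pair $(x_0,\lambda_0)$ such that (A1)–(A3) hold and Algorithm 3.1 converges to a feasible point with $\|P_k\nabla f_k\|=1$ for all $k$.*

The example satisfies all of El-Alem's assumptions, so Theorem 5.2 of El-Alem (1989) is false for $\tau=1$. The gap is in Lemma 8.2 of that report. Its proof infers from $h_k\to0$ that half of the radius is available to the tangential component. That inference needs $\|h_k\|$ to be small relative to $\Delta_k$. Our proofs use no result of the report.

The next theorem concerns the iterates themselves. It does not require isolated solutions or any second-order condition on the problem.

**Theorem 5.3**

*Let Algorithm 3.1 be run with $\tau<1$ under (A1)–(A3). Suppose that, for a fixed $\beta>0$, $t^TB_kt\ge\beta\|t\|^2$ whenever $A_k^Tt=0$. Suppose also that $\{x_k\}$ has a limit point $x_*$ near which $f$ and $h$ are real analytic. Then*

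$$\sum_k\big(\|x_{k+1}-x_k\|+\|\lambda_{k+1}-\lambda_k\|\big)<\infty,$$

*and $(x_k,\lambda_k)$ converges to the Kuhn-Tucker pair $(x_*,\mu(x_*))$.*

The last theorem concerns methods that reset the radius.

**Theorem 5.4**

*Let a method of class $\mathcal C$ that resets the radius be run under (A1), (A2) and (A3′). Then*

$$A_kh_k\to0\qquad\text{and}\qquad\sigma_k\big[\|h_k\|+\|P_k\nabla f_k\|\big]\to0. \tag{5.2}$$

*Hence every limit point is stationary for $\|h\|^2$, and every limit point at which $A$ has full column rank is a Kuhn-Tucker point. This applies to Algorithm 3.4 for all $\tau\in(0,1]$. Under (A1)–(A3), Algorithms 3.3 and 3.4 both satisfy (5.1).*

## 6. The Decrease in the Model

Assumptions (A1) and (A2) are in force from here on.

**Lemma 6.1**

*Algorithm 3.4 belongs to $\mathcal C$. Under (A3), so do Algorithms 3.1 and 3.3.*

*Proof.* Condition (C4) is immediate. We omit the index $k$ and begin with Algorithms 3.1 and 3.4.

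Whenever (2.1) or the QP step is used, $\sigma$ is bounded away from zero. Formula (2.1) reads

$$\lambda+\Delta\lambda=\mu-(A^TA)^{-1}A^TBs. \tag{6.1}$$

At all other iterations $\Delta\lambda=0$. So the multipliers are bounded, and (C3) follows from $\|h+A^Ts\|\le\|h\|\le a/\sigma$ at the iterations that use (2.1).

Minimizing a quadratic in one variable gives

$$\|s^{cp}\|\ge c\min(\Delta,a),\qquad \|h\|^2-\|h+A^Ts^{cp}\|^2\ge a\|s^{cp}\|,$$

where $s^{cp}=0$ if $a=0$. Both kinds of step satisfy

$$\|h+A^Ts\|^2\le\theta^2\le(1-\tau)\|h\|^2+\tau\|h+A^Ts^{cp}\|^2.$$

Thus $V\ge\tau a\|s^{cp}\|$. This proves (C1) and shows that $\|s^{cp}\|\le\nu/\tau$.

Let $\bar s=s^{cp}$ for a CDT step, and $\bar s=-A(A^TA)^{-1}h$ for a QP step. For a QP step $V=\|h\|^2$, so $\|h\|\le C\nu$. In both cases, therefore, $\bar s$ lies in the range of $A$ and $\|\bar s\|\le\min(\Delta,C\nu)$. For $0\le\xi\le p/b$, put $t=-\xi P\nabla f/p$, with $t=0$ if $p=0$. Since $t$ is orthogonal to the range of $A$,

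$$q(\bar s+t)\le\nabla_xl^T\bar s+\tfrac b2\|\bar s\|^2-\tfrac12\xi p. \tag{6.2}$$

Choose $\xi=\min(\Delta-\|\bar s\|,p/b)\ge\min(\Delta,p/b)-\|\bar s\|$. Then $\bar s+t$ is feasible for the subproblem that $s$ solves, so

$$q(s)\le C\|\bar s\|-\tfrac12p\min(\Delta,p/b).$$

This is (C2).

For Algorithm 3.3, (C1) follows from the same Cauchy estimates, and (C3) from $\|h\|\le a/\sigma_*$. We have $|\tilde p-p|\le b\|s^n\|$, and the function $p\mapsto p\min(\Delta,p)$ has Lipschitz constant at most $2\Delta_*$. Hence $q(s)\le C\|s^n\|-cp\min(\Delta,p)$. Finally, $\|s^n\|\le C\min(\Delta,a)\le C\nu$ by (A3) and (C1). ∎

Unless Algorithm 3.1 is named, the remaining lemmas concern any method of class $\mathcal C$.

**Lemma 6.2**

*Let $e_k=h(x_k+s_k)-h_k-A_k^Ts_k$. Then $\|e_k\|\le C\|s_k\|^2$ and*

$$|Pred_k-Ared_k|\le C\|s_k\|^2+Cr_k\big(\|h_k\|\|s_k\|^2+\|s_k\|^4\big)\le Cr_k\|s_k\|^2 .$$

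*Proof.* By the definitions,

$$\begin{aligned}Pred_k-Ared_k={}&\big[l(x_k+s_k,\lambda_k)-l(x_k,\lambda_k)-q_k(s_k)\big]+\Delta\lambda_k^Te_k\\&+r_k\big[2(h_k+A_k^Ts_k)^Te_k+\|e_k\|^2\big].\end{aligned} \tag{6.3}$$

The multipliers are bounded by (C3). By (A1) and (A2), both $e_k$ and the first bracket are $O(\|s_k\|^2)$. It remains to use $\|h_k+A_k^Ts_k\|\le\|h_k\|$ and $r_k\ge1$. ∎

The next lemma controls the radius with a constant that does not involve $r_k$.

**Lemma 6.3**

*There is $c_1>0$ such that each iteration satisfies at least one of the following:*

*(i) $\Delta_{k+1}\ge\Delta_k$ and $\|h_{k+1}\|\le\|h_k\|$;*

*(ii) $\Delta_{k+1}\ge c_1a_{k+1}$.*

*Proof.* Let $0<c_0\le1$, and suppose that $\|s_k\|\le c_0a_k$. By (C1), $V_k\ge\kappa a_k\|s_k\|\ge\kappa\|s_k\|^2/c_0$. Lemma 6.2 and (2.2) give

$$|R_k-1|\le Cc_0,\qquad \|h(x_k+s_k)\|^2\le\|h_k\|^2-V_k+C\|s_k\|^2,$$

with $C$ independent of $c_0$. We fix $c_0$ so small that $R_k\ge\eta_2$ and $\|h(x_k+s_k)\|\le\|h_k\|$. Then (i) holds.

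If instead $\|s_k\|>c_0a_k$, then $a_{k+1}\le a_k+C\|s_k\|\le C\|s_k\|\le C\Delta_{k+1}$, which is (ii). ∎

**Corollary 6.4**

*Under (A3) there is $\gamma\in(0,1)$ such that, for all $k$,*

$$V_k\ge c\|h_k\|^2,\qquad \|h_k\|\le C\|s_k\|\le C\Delta_k,\qquad \|h(x_k+s_k)\|\le\gamma\|h_k\|+C\|s_k\|^2 .$$

*Proof.* Since $a_k\ge\sigma_*\|h_k\|$, Lemma 6.3 and induction give $\Delta_k\ge c\|h_k\|$. Now (C1) gives the first estimate. The second follows from $V_k\le2a_k\|s_k\|$, and the third from $\|h_k+A_k^Ts_k\|^2=\|h_k\|^2-V_k$. ∎

**Lemma 6.5**

*For Algorithm 3.1 under (A3), we have $\|\Delta\lambda_k\|\le d_k+C\|s_k\|$ for all $k$, and $d_{k+1}\le C\|s_k\|$ for $k\in S$. If $\tau<1$, then also*

$$u_k\le-cp_k\min(\Delta_k,p_k)+C(d_k+\|s_k\|)\|h_k\|. \tag{6.4}$$

*Proof.* The first two claims follow from (6.1) and the Lipschitz continuity of $\mu$.

For (6.4), use (6.2) with $\xi=\min((1-\tau)\Delta,p/b)$. For a QP step keep $\bar s$ as before, so that $\bar s+t$ is feasible for (QP). For a CDT step take $\bar s=\tau s^{cp}$. Then $\|\bar s+t\|\le\Delta$, and $\|h+A^T\bar s\|\le\theta$ by convexity, so $\bar s+t$ is feasible for (CDT).

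In both cases $\|\bar s\|\le C\nu\le C\|h\|$. Since $\nabla_xl=P\nabla f+A(\lambda-\mu)$, we have $\nabla_xl^T\bar s\le Cd\|h\|$. Corollary 6.4 gives $\|\bar s\|^2\le C\|s\|\|h\|$. Finally, $\Delta\lambda^T(h+A^Ts)\le(d+C\|s\|)\|h\|$. Adding these bounds proves (6.4). ∎

## 7. The Behavior of the Penalty Parameter

Raising the penalty parameter at iteration $k$ raises the merit function by

$$J_k=(r_k-r_{k-1})\|h_k\|^2 .$$

Our aim is to bound the sum of these amounts. Write $l_k=l(x_k,\lambda_k)$, a bounded sequence, and $\Phi_k=\Phi(x_k,\lambda_k;r_k)$. Telescoping and using $\Phi_j\ge l_j$, we obtain for $i<j$

$$\eta_1\sum_{k\in S,\ i\le k<j}Pred_k\le\Phi_i-l_j+\sum_{k=i+1}^{j}J_k. \tag{7.1}$$

**Lemma 7.1**

*We have $a_k\to0$. If $r_k\to\infty$, then $\|h_k\|$ converges.*

*Proof.* Put $M_k=(l_k-\inf_jl_j)/r_k+\|h_k\|^2\ge0$. Since $r_k$ is nondecreasing, $M_k$ is nonincreasing, and for $k\in S$

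$$M_k-M_{k+1}\ge Ared_k/r_k\ge\eta_1V_k/2.$$

This proves the second claim and shows that $\sum_{k\in S}V_k<\infty$.

Fix $\epsilon>0$. If $a_k\ge\epsilon$, then $V_k\ge\kappa\epsilon\min(1,\epsilon/\Delta_*)\Delta_k$. Therefore

$$\sum_{k\in S,\ a_k\ge\epsilon}\Delta_k<\infty. \tag{7.2}$$

If $a_k\ge\epsilon$ for all large $k$, Lemma 6.3 gives $\Delta_{k+1}\ge\min(\Delta_k,c_1\epsilon)$ for those $k$, and (3.1) contradicts (7.2). So each $k$ with $a_k\ge2\epsilon$ is followed by a first $j$ with $a_j<\epsilon$. Then $\epsilon\le C\|x_j-x_k\|$, while $\|x_j-x_k\|$ is at most the tail of (7.2) from $k$ onward. This can happen for only finitely many $k$. ∎

**Lemma 7.2**

*If (A3′) holds and $\liminf\|h_k\|=0$, then $\sum_kJ_k<\infty$ and $\sum_{k\in S}Pred_k<\infty$.*

*Proof.* By (7.1) it suffices to prove the first claim, which is clear if $r_k$ is bounded. Otherwise $v_k=\|h_k\|^2\to0$ by Lemma 7.1. Choose $k_0$ with $v_k\le\bar v$ for $k\ge k_0$, and put $\psi(0)=0$. Since $\psi$ is nondecreasing, Lemma 6.3 and induction give

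$$\Delta_k\ge c\,\psi(v_k)\qquad(k\ge k_0).$$

Suppose that the penalty parameter increases at $k\ge k_0$. Then $a_k>0$, and (C1)–(C3) yield

$$r_k=\rho+\frac{2u_k}{V_k}\le\rho+\frac{2K}{a_k}+\frac{2K}{\kappa\min(\Delta_k,a_k)}\le\frac{C}{\psi(v_k)}.$$

For these $k$, the rectangles $(r_{k-1},r_k]\times(0,v_k]$ are disjoint and have areas $J_k$. By the monotonicity of $\psi$, they all lie in

$$\{(r,v):0<v\le\bar v,\ 0<r\le C/\psi(v)\}.$$

This set has finite area by (A3′). ∎

The penalty parameter itself can be unbounded, even under the hypotheses of Theorem 5.3.

**Example 7.3**

Write $x=(w,y)$ and take

$$f=\tfrac12w^2+y^2,\qquad h=y+y^2,\qquad B_k=I,\qquad x_0=(0,y_0),\qquad\lambda_0=-1,$$

where $0<y_0\le\Delta_0$ is small. Suppose that $x_k=(0,y_k)$ with $0<y_k\le y_0$, that $\lambda_k<0$, and that $\Delta_k\ge\Delta_0$. The QP step is $(0,-t)$ with $t=h_k/(1+2y_k)\le y_k\le h_k$, and it lies in the trust region. At the trial point,

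$$y=\frac{y_k^2}{1+2y_k},\qquad h=t^2,\qquad \lambda=-\frac{2y_k-t}{1+2y_k}\le-\frac{y_k}{1+2y_k}.$$

Here $V_k=h_k^2$ and $u_k=|\lambda_k|h_k-2y_kt+\frac12t^2$. So (2.2) gives $r_k\ge2|\lambda_k|/h_k-4$, and in particular $r_0\ge2/h_0-4$. By (6.3),

$$Pred_k-Ared_k=(\tfrac12+\lambda_k+\Delta\lambda_k)t^2+r_kt^4\le\tfrac12h_k^2+r_kh_k^4.$$

Thus $1-R_k\le1/r_0+2h_0^2\le1-\eta_2$ if $y_0$ is small enough. By induction, every step is an accepted QP step, and $x_k$ tends to the nondegenerate minimizer $0$. Nevertheless,

$$r_{k+1}\ge\frac{2}{y_k(1+2y_k)}-4\to\infty.$$

## 8. Proofs of the Global Convergence Theorems

We first show that there is only one way in which convergence can fail. Lemmas 8.1–8.3 assume (A3′). For $\epsilon>0$ let

$$I(\epsilon)=\{k:\sigma_k\ge\epsilon,\ p_k\ge\epsilon\}.$$

In arguments involving this set, constants may depend on $\epsilon$.

**Lemma 8.1**

*Suppose that $I(\epsilon)$ is infinite. Then $h_k\to0$ along $I(\epsilon)$, and $\sum_{k\in S}Pred_k<\infty$. There are $\delta\in(0,1]$ and $c_2>0$ such that*

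$$k\in I(\epsilon),\quad\|h_k\|\le\delta\Delta_k\quad\Longrightarrow\quad u_k\le-c_2\Delta_k. \tag{8.1}$$

*If $k$ is large and $k,k+1,\dots,j-1$ all lie in $I(\epsilon)$, then*

$$\sum_{i\in S,\ k\le i<j}\Delta_i\le C\Big(\|h_k\|+\sum_{i\in S,\ i\ge k}Pred_i\Big). \tag{8.2}$$

*Proof.* On $I(\epsilon)$ we have $\|h_k\|\le a_k/\epsilon$, so Lemmas 7.1 and 7.2 give the first two claims. On this set $\nu_k\le\|h_k\|/\epsilon$ as well. Hence (C2) and (C3) give $u_k\le C\|h_k\|-c\Delta_k$, which implies (8.1).

Divide the indices on the left of (8.2) into a set $T$, on which $\|h_i\|\le\delta\Delta_i$, and its complement $T'$. For $i\in T$,

$$Pred_i\ge c_2\Delta_i,\qquad\|h_{i+1}\|\le\|h_i\|+C\Delta_i.$$

For $i\in T'$ we have $a_i\ge\epsilon\|h_i\|\ge\epsilon\delta\Delta_i$. By (C1) there is $c_3>0$ with

$$\|h_i\|-\|h_i+A_i^Ts_i\|\ge\frac{V_i}{2\|h_i\|}\ge2c_3\Delta_i.$$

Moreover $\|e_i\|\le C\Delta_i\|h_i\|/\delta\le c_3\Delta_i$ when $k$ is large. Thus $\|h_{i+1}\|\le\|h_i\|-c_3\Delta_i$ on $T'$. Summing the changes in $\|h\|$ from $k$ to $j$, we find

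$$c_3\sum_{T'}\Delta_i\le\|h_k\|+C\sum_T\Delta_i .$$

Together with $c_2\sum_T\Delta_i\le\sum_TPred_i$, this proves (8.2). ∎

We say that a run *stalls* if some $I(\epsilon)$ contains all large $k$. By Lemma 8.1, a stalled run satisfies

$$h_k\to0,\qquad\sum_{k\in S}\Delta_k<\infty. \tag{8.3}$$

For such a run, $\delta$ denotes the constant in (8.1) for this $\epsilon$.

**Lemma 8.2**

*If a run does not stall, then (5.2) holds.*

*Proof.* Lemma 7.1 gives $\sigma_k\|h_k\|\le a_k\to0$. Since $\sigma_k$ and $p_k$ are bounded, it remains to show that every $I(2\epsilon)$ is finite.

Suppose that one is infinite. For $k\in I(2\epsilon)$, let $j>k$ be the first index outside $I(\epsilon)$, which exists because the run does not stall. By (8.2), $\|x_j-x_k\|\to0$ as $k\to\infty$ in $I(2\epsilon)$. For large $k$, the Lipschitz continuity of $\sigma$ gives $\sigma_j\ge\epsilon$. The Lipschitz continuity of $P\nabla f$ on $\{\sigma\ge\epsilon\}$ then gives $p_j\ge\epsilon$. So $j\in I(\epsilon)$, a contradiction. ∎

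**Lemma 8.3**

*In a stalled run there is no $c>0$ such that $u_k\le-c\Delta_k$ for all large $k$. Consequently $\|h_k\|>\delta\Delta_k$ infinitely often, and $S$ is infinite.*

*Proof.* Suppose that such a $c$ exists. Then $r_k$ is eventually constant, and $Pred_k\ge c\|s_k\|$ for large $k$. Lemma 6.2 gives $|R_k-1|\le C\|s_k\|$. Hence either $R_k\ge\eta_2$ or $\|s_k\|\ge(1-\eta_2)/C$, and so

$$\Delta_{k+1}\ge\min\big(\Delta_k,\ \alpha_1(1-\eta_2)/C\big).$$

By (3.1) this contradicts (8.3). The second claim now follows from (8.1). If $S$ were finite, (8.3) would give $h_k=0$ for large $k$, contrary to the second claim. ∎

**Proof of Theorem 5.1**

By Lemma 8.2 and (A3), it suffices to exclude stalling. Suppose that the run stalls. Then $S$ is infinite and the accepted steps tend to zero, so $d_k\to0$ by Lemma 6.5.

*(a)* Use $p_k\ge\epsilon$, $\|h_k\|\le C\Delta_k$ and $\|s_k\|\le\Delta_k$ in (6.4). For large $k$ this gives

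$$u_k\le-c\Delta_k+C(d_k+\|h_k\|)\Delta_k\le-\tfrac c2\Delta_k,$$

contrary to Lemma 8.3.

*(b)* Put $N=2/(\alpha_1\delta)$, and let $k$ be large. There are two cases.

First suppose that $\|s_k\|\le N\|h_k\|$. Along such indices $s_k\to0$, and $\Delta\lambda_k\to0$ by Lemma 6.5. Taylor's theorem and hypothesis (b) make the first line on the right of (6.3) $o(\|s_k\|^2)$. The second line is $O(r_k\|h_k\|^3)$. By (2.2) and Corollary 6.4, $Pred_k\ge cr_k\|h_k\|^2$. Hence $R_k\ge\eta_2$, and

$$\Delta_{k+1}\ge\Delta_k,\qquad\|h_{k+1}\|\le\gamma\|h_k\|+CN^2\|h_k\|^2\le\|h_k\|.$$

Next suppose that $\|s_k\|>N\|h_k\|$. A rejection leaves $h_k$ unchanged. An acceptance increases its norm by at most $C\|s_k\|^2$, and accepted steps tend to zero. In either event

$$\|h_{k+1}\|\le2\|s_k\|/N\le\delta\Delta_{k+1}.$$

Thus the inequality $\|h_k\|\le\delta\Delta_k$ is established by the second case and preserved by the first. If the second case occurs infinitely often, the inequality holds for all large $k$. Otherwise $\Delta_k$ is eventually nondecreasing, and $h_k\to0$ gives the same conclusion. This contradicts Lemma 8.3. ∎

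**Proof of Theorem 5.2**

Choose $\omega$ slightly larger than $\eta_1/(1-\eta_1)$, so that

$$\frac{\omega}{3+\omega}<\eta_1<\frac{\omega}{1+\omega}<\eta_2.$$

With $x=(w,y)$, let

$$f=\tfrac12w^2-\tfrac12(4+\omega)y^2,\qquad h=y,\qquad B_k=\operatorname{diag}(1,-7-\omega).$$

The origin is the solution of (EQ) and its only Kuhn-Tucker point. For $y>0$, consider the state

$$x=(1,y),\qquad\lambda=(1+\omega)y,\qquad\Delta=y,\qquad r=1. \tag{8.4}$$

We start in this state with $y=\Delta_0$.

At this $x$ and $\lambda$, take any radius $\Delta\le y$. The QP solution $(-1,-y)$ lies outside the trust region. Since $\tau=1$, we have $\theta=y-\Delta$, and the only feasible point of (CDT) is $s=(0,-\Delta)$. Because $\partial l/\partial y=-3y$,

$$q(s)=3y\Delta-\tfrac12(7+\omega)\Delta^2,\qquad\Delta\lambda=3y-(7+\omega)\Delta.$$

The current merit value is $\frac12+\frac12\omega y^2$. Substitution with $r=1$ gives the following values.

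| $\Delta$ | $V/y^2$ | $u/y^2$ | $Pred/y^2$ | $Ared/y^2$ | $R$ |
|---|---|---|---|---|---|
| $y$ | $1$ | $-(1+\omega)/2$ | $(3+\omega)/2$ | $\omega/2$ | $\omega/(3+\omega)$ |
| $y/2$ | $3/4$ | $3(1-\omega)/8$ | $3(1+\omega)/8$ | $3\omega/8$ | $\omega/(1+\omega)$ |

In both rows $V>2u$, so $r$ remains $1$. The first step is rejected and the radius is halved. The second is accepted with $R<\eta_2$, so the radius remains $y/2$. The new point is $(1,y/2)$, and the new multiplier is $(1+\omega)y/2$. This is the state (8.4) with $y/2$ in place of $y$.

By induction $x_k\to(1,0)$, and $P_k\nabla f_k=(1,0)^T$ for every $k$. The assumptions hold on any bounded convex neighborhood of the segment from $x_0$ to $(1,0)$. ∎

**Proof of Theorem 5.3**

Put $\chi_k=\|h_k\|+p_k>0$. By Theorem 5.1, $\chi_k\to0$, so $S$ is infinite.

*Part 1: the steps and the penalty increments.* Split a trial step as $s^t=P_ks_k$ and $s^n=s_k-s^t$. Since $\|A_k^Ts_k\|\le2\|h_k\|$, we have $\|s^n\|\le2\|h_k\|/\sigma_*$. The point $s^n$ is feasible for the subproblem that $s_k$ solves. Therefore

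$$0\ge q_k(s_k)-q_k(s^n)\ge-(p_k+b\|s^n\|)\|s^t\|+\tfrac\beta2\|s^t\|^2.$$

It follows that

$$\|s_k\|\le C\chi_k\quad\text{for every }k, \tag{8.5}$$

and so $d_k\to0$ by Lemma 6.5. Put $E_k=(\chi_k+d_k)\|h_k\|$. If the penalty parameter increases at $k$, then Scheme 2.3, (6.4), (8.5) and $V_k\ge c\|h_k\|^2$ give $r_k\|h_k\|^2\le CE_k$.

We now delete the rejected iterations and renumber the others. The new $J_i=(r_i-r_{i-1})\|h_i\|^2$ collects all the increments made at $(x_i,\lambda_i)$, so (7.1) remains valid. The quantity $E_k$ does not change at a rejection. Applying the preceding bound to the last increase made at $(x_i,\lambda_i)$, if there is one, we obtain

$$J_i\le CE_i. \tag{8.6}$$

*Part 2: a summable measure of progress.* Let $z_i=\chi_i\|s_i\|+r_i\|h_i\|^2>0$. By (8.5) and Lemma 6.5,

$$\|s_i\|^2+\|h_i\|^2+d_{i+1}^2\le Cz_i. \tag{8.7}$$

Considering $p_i\ge\|h_i\|$ and $p_i<\|h_i\|$ separately, we see from (8.5) that

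$$z_i\le C\big[p_i\min(\Delta_i,p_i)+r_i\|h_i\|^2\big].$$

We also have $Pred_i\ge-u_i$ and $Pred_i\ge cr_i\|h_i\|^2$. Hence (6.4), (8.7) and Young's inequality give

$$z_i\le C\,Pred_i+C\big(\sqrt{z_{i-1}}+\sqrt{z_i}\big)\sqrt{Pred_i}\le C\,Pred_i+\tfrac13(z_{i-1}+z_i).$$

Thus $z_i\le C\,Pred_i+\frac12z_{i-1}$. Summing and using Lemma 7.2, we get

$$Z_i:=\sum_{j\ge i}z_j\le C\sum_{j\ge i}Pred_j+z_{i-1}<\infty. \tag{8.8}$$

*Part 3: the remaining penalty increments.* We claim that for each $\zeta>0$ there is $C_\zeta$ such that, for all large $i$,

$$\sum_{j\ge i}E_j\le\zeta Z_i+C_\zeta(\chi_i^2+z_{i-1}). \tag{8.9}$$

Lipschitz continuity, Lemma 6.5 and Corollary 6.4 give

$$\chi_{j+1}+d_{j+1}\le\chi_j+C\|s_j\|,\qquad\|h_{j+1}\|\le\gamma\|h_j\|+C\|s_j\|^2.$$

Multiply these inequalities and use (8.7). For any fixed $\zeta'>0$ and all large $j$,

$$E_{j+1}\le\gamma E_j+C\|s_j\|\|h_j\|+o(z_j)\le\gamma E_j+\zeta'z_j+C_{\zeta'}\|h_j\|^2.$$

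By convexity of the square,

$$\|h_{j+1}\|^2\le\gamma\|h_j\|^2+C\|s_j\|^4=\gamma\|h_j\|^2+o(z_j).$$

Summing the two recurrences from $i$ onward yields

$$(1-\gamma)\sum_{j\ge i}\|h_j\|^2\le\|h_i\|^2+o(Z_i),\qquad(1-\gamma)\sum_{j\ge i}E_j\le E_i+\zeta'Z_i+C_{\zeta'}\sum_{j\ge i}\|h_j\|^2.$$

Since $E_i+\|h_i\|^2\le C(\chi_i^2+z_{i-1})$, the choice $\zeta'=(1-\gamma)\zeta/2$ proves (8.9).

*Part 4: a bound on $Z_{i-1}$.* In (7.1), let $j\to\infty$ along a subsequence with $x_j\to x_*$. Along it $l_j\to f(x_*)$. By (8.7),

$$\Phi_i\le l(x_i,\mu_i)+d_i\|h_i\|+z_i\le l(x_i,\mu_i)+C(z_{i-1}+z_i).$$

With (8.6) and (8.8), this gives

$$Z_i\le C\Big(|l(x_i,\mu_i)-f(x_*)|+z_{i-1}+z_i+\sum_{j>i}E_j\Big).$$

Apply (8.9) with $C\zeta\le\frac12$, and add $z_{i-1}$. For large $i$ we obtain

$$Z_{i-1}\le C\big(|l(x_i,\mu_i)-f(x_*)|+\chi_i^2+z_{i-1}+z_i\big). \tag{8.10}$$

*Part 5: finite length.* By (A3), $A(x_*)$ has full column rank, so $\mu$ is continuous near $x_*$. The gradient of $l$ with respect to $(x,\lambda)$ at $(x_i,\mu_i)$ is $(P_i\nabla f_i,h_i)$, whose norm is at most $\chi_i$. Apply (4.1) to $l$ at $(x_*,\mu(x_*))$. There is a ball $U$ centered at $x_*$ such that

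$$|l(x_i,\mu_i)-f(x_*)|\le C\chi_i^{1/\vartheta}\quad\text{whenever }x_i\in U.$$

Let $x_i\in U$, with $i$ so large that (8.10) holds, $\chi_i\le1$ and $Z_{i-1}\le1$. Since $1/\vartheta\le2$, (8.10) implies that

$$Z_{i-1}^{\vartheta}\le C\chi_i\qquad\text{or}\qquad Z_{i-1}\le C(z_{i-1}+z_i).$$

In the first case use $\|s_i\|\le z_i/\chi_i$. In the second use $\|s_i\|\le CZ_{i-1}^{1/2}\le CZ_{i-1}^{1-\vartheta}$. In both cases, by the concavity of $Z\mapsto Z^{1-\vartheta}$,

$$\|s_i\|\le C\,\frac{z_{i-1}+z_i}{Z_{i-1}^{\vartheta}}\le C_1\big(Z_{i-1}^{1-\vartheta}-Z_{i+1}^{1-\vartheta}\big) \tag{8.11}$$

for a constant $C_1$.

Choose a large $i_0$ for which $\|x_{i_0}-x_*\|+2C_1Z_{i_0-1}^{1-\vartheta}$ is less than the radius of $U$. Summing (8.11) shows by induction that all later iterates lie in $U$ and that $\sum\|s_i\|<\infty$. Hence $x_i\to x_*$. Lemma 6.5 gives $\sum\|\Delta\lambda_i\|<\infty$, and $d_i\to0$ gives $\lambda_i\to\mu(x_*)$. The limit is a Kuhn-Tucker pair by Theorem 5.1. ∎

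**Proof of Theorem 5.4**

By Lemmas 6.1 and 8.2, we need only exclude stalling. Suppose that the run stalls. We show that, for large $k$,

$$\|h_k\|\le\delta\Delta_k. \tag{8.12}$$

Since $h_k\to0$ and the radius is reset, (8.12) holds immediately after every sufficiently late acceptance. There are infinitely many acceptances by Lemma 8.3. It therefore suffices to show that a late rejection preserves (8.12).

Assume (8.12), and suppose that $\|s_k\|\le\|h_k\|/(\alpha_1\delta)$. By (8.1), (C1) and $a_k\ge\epsilon\|h_k\|$,

$$Pred_k\ge c_2\Delta_k+r_kV_k\ge c\big(\|h_k\|+r_k\|h_k\|^2\big).$$

Lemma 6.2 bounds $|Pred_k-Ared_k|$ by $C(\|h_k\|^2+r_k\|h_k\|^3)$. Thus $|R_k-1|\le C\|h_k\|$, and the step is accepted when $k$ is large.

A late rejected step must therefore satisfy $\|s_k\|>\|h_k\|/(\alpha_1\delta)$. Then $\delta\Delta_{k+1}\ge\|h_k\|=\|h_{k+1}\|$. So (8.12) holds for all large $k$, contrary to Lemma 8.3. ∎

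## 9. Concluding Remarks

Under (A1)–(A3), the guarantee for El-Alem's algorithm depends on $\tau$. For every $\tau<1$ the whole sequence of residuals tends to zero. For $\tau=1$ the only other possibility, by Lemma 8.2 and (8.3), is convergence along a path of finite length to a feasible nonstationary point, and Theorem 5.2 shows that this occurs. Resetting the radius prevents it, as does hypothesis (b) of Theorem 5.1. The counterexample satisfies every hypothesis of Theorem 5.3 except $\tau<1$, so that restriction is needed there as well.

Some questions remain. We do not know whether (A3′) can be dropped from Theorem 5.4. Because of (A3′) and the conditions defining $\mathcal C$, that theorem does not contain the subsequence result of El-Alem (1999). Assumption (A2) is required throughout, including when exact Hessians are used. Finally, Theorem 5.3 gives no rate of convergence, since our proof provides no lower bound on the radius in terms of $\|P_k\nabla f_k\|$.

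## References

P.-A. Absil, R. Mahony, and B. Andrews (2005), Convergence of the Iterates of Descent Methods for Analytic Cost Functions, SIAM J. Optim., 16, pp. 531-547.

J. Bolte and E. Pauwels (2016), Majorization-Minimization Procedures and Convergence of SQP Methods for Semi-Algebraic and Tame Programs, Math. Oper. Res., 41, pp. 442-465.

R. H. Byrd, J. C. Gilbert, and J. Nocedal (2000), A Trust Region Method Based on Interior Point Techniques for Nonlinear Programming, Math. Programming, 89, pp. 149-185.

M. R. Celis, J. E. Dennis, and R. A. Tapia (1985), A Trust Region Strategy for Nonlinear Equality Constrained Optimization, in Numerical Optimization 1984, SIAM, Philadelphia, pp. 71-82.

J. E. Dennis, M. El-Alem, and M. C. Maciel (1997), A Global Convergence Theory for General Trust-Region-Based Algorithms for Equality Constrained Optimization, SIAM J. Optim., 7, pp. 177-207.

M. El-Alem (1989), A Global Convergence Theory for the Celis-Dennis-Tapia Trust Region Algorithm for Constrained Optimization, Technical Report 88-10 (revised May 1989), Department of Mathematical Sciences, Rice University.

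M. El-Alem (1991), A Global Convergence Theory for the Celis-Dennis-Tapia Trust-Region Algorithm for Constrained Optimization, SIAM J. Numer. Anal., 28, pp. 266-290.

M. El-Alem (1999), A Global Convergence Theory for Dennis, El-Alem, and Maciel's Class of Trust-Region Algorithms for Constrained Optimization without Assuming Regularity, SIAM J. Optim., 9, pp. 965-990.

P. E. Gill, W. Murray, M. A. Saunders, and M. H. Wright (1986), Some Theoretical Properties of an Augmented Lagrangian Merit Function, Report SOL 86-6, Stanford University.

M. Heinkenschloss and D. Ridzal (2014), A Matrix-Free Trust-Region SQP Method for Equality Constrained Optimization, SIAM J. Optim., 24, pp. 1507-1541.

M. Heinkenschloss and L. N. Vicente (2001), Analysis of Inexact Trust-Region SQP Algorithms, SIAM J. Optim., 12, pp. 283-302.

S. Łojasiewicz (1963), Une propriété topologique des sous-ensembles analytiques réels, in Les Équations aux Dérivées Partielles, CNRS, Paris, pp. 87-89.

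M. J. D. Powell and Y. Yuan (1991), A Trust Region Algorithm for Equality Constrained Optimization, Math. Programming, 49, pp. 189-211.

S. W. Thomas (1975), Sequential Estimation Techniques for Quasi-Newton Algorithms, Ph.D. thesis, Cornell University.
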